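\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}

\title{The price of small mini-batches in anytime-valid testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the statistical cost of the mini-batch size in testing by betting, for null hypotheses stating that two known operators give the data the same distribution. These nulls are convex, so the batch size does not affect the optimal growth rate against a fixed alternative. It can nevertheless govern the sample size. Suppose that observations have $d$ bits, and that betting on batches of size $n$ detects a class of alternatives with $N$ observations on average. We show that for every $b<n$, betting on batches of size $b$ needs, in the worst case,
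\[
\Theta\big(N\,d\,\min\{n,\;n-b+\log(N/n)\}\big)
\]
observations, provided that $N\gtrsim n$ and $d\gtrsim n\log N$. The upper bound comes from an explicit procedure that pads each batch with draws from a learned null distribution. The lower bound holds for all valid scores and all learning algorithms. For paired two-sample testing on a countable alphabet, batch sizes form a strict hierarchy: for every $b$, some class of alternatives is detected with $O(b)$ observations using batches of size $b+1$, while no finite number suffices uniformly with any smaller batch size.
\end{abstract}

\section{Introduction}

Let $Z_1,Z_2,\ldots$ be i.i.d.\ observations in a space $\cZ$, and let $\cT_1,\cT_2:\cZ\to\mathcal W$ be known maps. \citet{pandeva} observed that many testing problems, including two-sample testing, invariance testing, and audits of fairness and robustness, have the form
\begin{equation}\label{eq:null}
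H_0:\ \cT_1(Z)\overset{d}{=}\cT_2(Z).
\end{equation}
Their sequential test reads the data in mini-batches. Before each batch it fits a function $g$. It then multiplies the wealth of a bettor by the product, over the batch, of the factors $1+g(\cT_1Z)-g(\cT_2Z)$. They also propose an averaged score, and leave open how mini-batch scores should best be designed.

Asymptotic theory suggests that little is at stake. The null \eqref{eq:null} is convex, and against a known alternative a product of one-observation bets is log-optimal at every batch size. When the alternative is unknown, however, the bettor must first learn where to bet. A score that treats a batch jointly can use relations among observations that have not yet been seen. This paper determines how much those relations can be worth.

\paragraph{Contributions.}
Let $N_b(\cQ)$ be the smallest expected sample size, uniformly over a class $\cQ$ of alternatives, that can be achieved by betting on batches of size $b$ with arbitrary valid scores. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, at any fixed level $\alpha\le1/4$,
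\begin{equation}\label{eq:law}
\sup\big\{N_b(\cQ):\ N_n(\cQ)\le N\big\}\ \asymp\ N d\rho,
\qquad \rho:=\min\{n,\ n-b+\log(N/n)\}.
\end{equation}
The supremum is over operator pairs on at most $2^d$ points and over classes $\cQ$. The statement holds for all $1\le b<n$, $N\ge Cn$ and $d\ge Cn\log N$. Thus removing a single observation from each batch can multiply the sample size by the dimension of the data. The price grows linearly with the number of observations removed, and the logarithmic term is necessary.

The dependence on $d$ already appears for the simplest operators, the two coordinates of a pair. On a countable alphabet it becomes an infinite gap between any two consecutive batch sizes (Theorem~\ref{thm:hierarchy}). No fixed batch size is therefore adequate for all classes of alternatives in paired two-sample testing, however expressive the model used to bet.

We also compare product scores with all other mini-batch scores. With a suitable training rule, product scores fall short of any given strategy on batches of size $n$ by at most $nd\log2$ in expected log-wealth, uniformly in time. The order $nd$ cannot be improved (Corollaries~\ref{cor:regret} and~\ref{cor:regret-lower}).

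\section{Motivating Applications}

Our lower bounds use two instances of \eqref{eq:null}.

\begin{example}[Paired two-sample testing]\label{ex:paired}
Let $Z=(X,X')$, $\cT_1(Z)=X$ and $\cT_2(Z)=X'$. The null says that the two marginals agree. The dependence within a pair is unrestricted, as is natural when $X$ and $X'$ are representations of one input before and after a perturbation.
\end{example}

\begin{example}[Auditing a two-stage randomization]\label{ex:two-stage}
Let $Z=(V_1,Y_1,V_2,Y_2,V_3)$ record baseline covariates, a first assignment $Y_1\in\mathbb Z_J$, intermediate covariates, a second assignment $Y_2\in\{0,1\}$, and an outcome. The null says that $Y_1$ is uniform given $V_1$, and that $Y_2$ is uniform given $(V_1,Y_1,V_2)$. To write it as \eqref{eq:null}, put
\[
(\cT_1Z,\ \cT_2Z)=
\begin{cases}
\big((V_1,Y_1),\ (V_1,Y_1,V_2)\big)&\text{if }Y_2=0,\\
\big((V_1,Y_1,V_2),\ (V_1,Y_1+1)\big)&\text{if }Y_2=1.
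\end{cases}
\]
The two laws agree on triples exactly when $Y_2$ is conditionally uniform. Given this, they agree on pairs exactly when $Y_1$ is conditionally uniform.
\end{example}

The null of Example~\ref{ex:two-stage} leaves the outcome $V_3$ unrestricted, so a bet on one observation gains nothing by looking at that observation's outcome. The next example shows that a bet on two observations can gain from it. It serves only as an illustration.

\begin{example}[Certifying a hidden parity]\label{ex:chsh}
Let $V_1,Y_1$ be constant. Write $V_2=(x,v)$, $Y_2=y$ and $V_3=(\ell,w)$, with $x,v,\ell,w\in\F^D$. Under the alternative, $x$ and $v$ are uniform, and
\[
y=f^\top v,\qquad w=Av,\qquad \ell=A^\top x+yf
\]
for an unknown vector $f$ and matrix $A$. Any two observations then satisfy $\ell^\top v'+x^\top w'=yy'$. Under the null, condition on $(x,v,x',v')$. The pairs $(y,\ell^\top v')$ and $(y',x^\top w')$ are then independent, and $y,y'$ are fair coins. So the identity holds with probability at most $3/4$, by the inequality of \citet{chsh}. Two observations thus give evidence that $y$ is predictable, without revealing how to predict it.
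\end{example}

\section{Related Work}

Testing by betting \citep{shafer} is surveyed by \citet{savi}. The bets of \citet{pandeva} extend those of \citet{shekhar}. Log-optimal bets are described by the reverse information projection \citep{safe,numeraire}, which we use as a subroutine. \citet{ram} identify the optimal growth rate for a general i.i.d.\ null and show that betting on large blocks attains it. For weakly compact convex nulls, their results show that blocks of size one suffice against a fixed alternative. \citet{twosample} attains the optimal rate in two-sample testing without knowing the alternative. These results concern limiting growth rates, which do not detect the effect studied here.

For some nonconvex nulls, such as exchangeability \citep{fork} and log-concavity \citep{gangrade}, test supermartingales in the data filtration have no power. \citet{saha} recover power for exchangeability by betting on pairs. Our lower bounds use the principle behind the fork-convexity argument of \citet{fork}: a betting test remains valid when the null distribution is chosen adaptively. In our setting every fixed alternative can be detected by betting, so the obstruction has to come from learning. \citet{koning} convert fixed-sample tests into anytime-valid tests without loss. For composite nulls their construction need not be a supermartingale.

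The entropy argument in our upper bound is related to information-theoretic de Finetti theorems \citep{brandao,berta}, whose error terms already suggest the order $n^2d$ when $b=1$ and $N\asymp n$. Turning a distinguisher into a next-step predictor goes back to \citet{yao}. \citet{blanc} compare adaptive and oblivious contamination, with an overhead polynomial in the sample size and in the logarithm of the alphabet size. Our hard instances combine the correlations of \citet{chsh} and \citet{pr} with polynomial secret sharing \citep{shamir}. We know of no earlier sharp comparison of two batch sizes, or separation of all consecutive batch sizes, for a convex null.

\section{Methodology}\label{sec:method}

Let $\cP$ be the set of distributions satisfying \eqref{eq:null}. We assume throughout that $\cP$ contains a distribution with full support, as it does in the examples above. The space $\cZ$ is finite, except in Theorem~\ref{thm:hierarchy}, where it is countable. We write $Pf$ for the mean of $f$ under $P$, and logarithms are natural. The level $\alpha\in(0,1/4]$ is fixed, and $c,C$ denote positive constants depending only on $\alpha$.

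\begin{definition}\label{def:test}
Split the observations into consecutive batches $B_1,B_2,\ldots$ of size $b$. A score $S:\cZ^b\to[0,\infty)$ is \emph{valid} if $P^bS\le1$ for all $P\in\cP$. A \emph{$b$-batch strategy} chooses a valid score $S_t$ as a function of $B_1,\ldots,B_{t-1}$. Its wealth and rejection time are
\[
W_t=\prod_{l\le t}S_l(B_l),\qquad \gamma=b\cdot\inf\{t\ge1:W_t\ge1/\alpha\}.
\]
For a nonempty class $\cQ$, let $N_b(\cQ)=\inf\sup_{Q\in\cQ}\E_Q\gamma$, with the infimum over $b$-batch strategies.
\end{definition}

These wealth processes are the test supermartingales in the batch filtration. By Ville's inequality \citep{ville}, a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$. Every such test therefore has level $\alpha$.

\paragraph{The oracle bet for a forecast.}
For $g:\mathcal W\to\mathbb R$, write $\widetilde g=g\circ\cT_1-g\circ\cT_2$. We use the log-growth objective of \citet{pandeva}, with a forecast $R$ in place of the empirical distribution. The only constraint we place on $g$ is $1+\widetilde g\ge0$.

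\begin{lemma}\label{lem:oracle}
Let $R$ have full support. The maximum of $R\log e$ over nonnegative functions $e=1+\widetilde g$ is attained. The maximizer satisfies $0<e\le|\cZ|$ and $R/e\in\cP$.
\end{lemma}

\paragraph{Emulating larger batches.}
Suppose we are given an $n$-batch strategy with positive scores $S_t$ and wealth $W'_t$. We call it the \emph{target}, and we wish to emulate it with batches of size $b<n$. The idea is to fill the $k:=n-b$ missing positions with draws from a null distribution. If this weakens the target's score, then the score distinguishes those draws from real data, and it can be used to improve our forecast. Such improvements cannot continue indefinitely.

Fix a padding rate $\eta\in(0,1]$ and an initial forecast $R_0$ with full support. Put
\[
\pi_j=\binom nj\eta^j(1-\eta)^{n-j},\qquad
\pi=\sum_{j\ge k}\pi_j,\qquad
K=\frac1\pi\sum_{j\ge k}j\pi_j,\qquad
n'=b\lceil n/b\rceil .
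\]
Round $t$ uses $b+n'\le3n$ observations and has four steps.

\begin{enumerate}
\item \textbf{Project.} Let $e_t$ be the oracle bet for $R_{t-1}$, and let $P_t=R_{t-1}/e_t\in\cP$.

\item \textbf{Pad.} Let $F_n$ be the average of $S_t$ over all permutations of its arguments. For $i=n-1,\ldots,0$, let $F_i(z_{1:i})=\sum_zP_t(z)F_{i+1}(z_{1:i},z)$. On the first batch of the round, use the score
\[
\widetilde S_t(z_{1:b})=\sum_{j\ge k}\pi_jF_{n-j}(z_{1:n-j}).
\]

\item \textbf{Bet.} On each of the next $n'$ observations, multiply the wealth by $e_t(Z)^{K/n'}$. Call the first $n$ of these observations $Z_{t,1:n}$, and give them to the target as its $t$-th batch.

\item \textbf{Update.} Set
\[
R_t(z)=\frac1{\pi K}\sum_{j\ge k}\pi_j\sum_{i=n-j+1}^{n}
P_t(z)\,\frac{F_i(Z_{t,1:i-1},z)}{F_{i-1}(Z_{t,1:i-1})}.
\]
\end{enumerate}

The new forecast is a convex combination of distributions with full support. In the next statement, time is counted in rounds.

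\begin{proposition}\label{prop:emulate}
This procedure is a $b$-batch strategy. For every $Q$ and every bounded stopping time $\tau$, its wealth satisfies
\[
\E_Q\log W_\tau\ \ge\ \E_Q\log W'_\tau-K\,\KL(Q\|R_0)-\log(1/\pi)\,\E_Q\tau .
\]
\end{proposition}

Take $b=1$ and $\eta=1$. Then $\pi=1$ and $K=n'=n$. The padded score is a constant that is at most one, so it can be omitted along with its observation. What remains is a product score, evaluated on the same batches as the target.

\begin{corollary}\label{cor:regret}
For every $n$-batch strategy with positive scores and wealth $W'$, there are predictable functions $g_t$ such that $W_t=\prod_{l\le t}\prod_{Z\in B_l}(1+\widetilde g_l(Z))$ satisfies
\[
\E_Q\log W_\tau\ge\E_Q\log W'_\tau-n\,\KL(Q\|R_0)
\]
for all $Q$ and all bounded stopping times $\tau$. For uniform $R_0$, the loss is at most $n\log|\cZ|$.
\end{corollary}

When $b$ is close to $n$, less padding is needed. Balancing the two losses in Proposition~\ref{prop:emulate} gives the upper bound in \eqref{eq:law}.

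\begin{theorem}\label{thm:upper}
Let $2\le|\cZ|\le2^d$ and $1\le b<n$. If $N_n(\cQ)\le N$, then $N_b(\cQ)\le CNd\rho$.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}.

\begin{remark}
Let $\phi$ be any $n$-sample test with both error probabilities at most $1/4$. The score $\frac13+\frac83\phi$ is valid, and its expected logarithm under the alternative is at least $\frac12\log3$. Hence $N_n(\cQ)\le Cn$, and Theorem~\ref{thm:upper} gives $N_b(\cQ)\le Cn(n-b)d$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now show that no choice of scores improves on Theorem~\ref{thm:upper} in general.

\begin{theorem}\label{thm:lower}
Let $1\le b<n$, $N\ge Cn$ and $d\ge Cn\log N$. There are an instance of Example~\ref{ex:two-stage} with $|\cZ|\le2^d$ and a class $\cQ$ such that
\[
N_n(\cQ)\le N\qquad\text{and}\qquad N_{b'}(\cQ)\ge cNd\rho\quad\text{for every }b'\le b.
\]
\end{theorem}

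\begin{theorem}\label{thm:hierarchy}
Consider Example~\ref{ex:paired} on $\mathbb N\times\mathbb N$. For every $b\ge1$ there is a class $\cQ$ such that
\[
N_{b+1}(\cQ)\le200(b+1)\log(2/\alpha),
\]
whereas every strategy with batch size $b'\le b$ satisfies $\inf_{Q\in\cQ}Q(\gamma\le N^*)\le\alpha$ for every finite $N^*$. In particular, $N_{b'}(\cQ)=\infty$.
\end{theorem}

\begin{corollary}\label{cor:regret-lower}
Let $n\ge2$ and $d\ge Cn\log n$. There are an operator pair on at most $2^d$ points, an $n$-batch strategy with a fixed positive score, and a horizon with the following property. For every $1$-batch strategy there is a $Q$ under which its expected log-wealth at that horizon is smaller than that of the $n$-batch strategy by at least $cnd$.
\end{corollary}

\paragraph{The construction.}
Each observation carries a \emph{tag}, which is a point of a finite plane. Under the alternative the tags are uniform. Pairs of observations also pass a check like the one in Example~\ref{ex:chsh}. A null distribution can pass these checks reliably only if most of its tags lie on the graph of one polynomial of degree less than $b$. A batch of more than $b$ tags can refute this. A batch of at most $b$ tags almost never can.

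Fix positive integers $b,\kappa,D,m$. Identify the field $\mathbb K$ of order $2^\kappa$ with $\F^\kappa$. Identify the space $\mathcal H$ of polynomials over $\mathbb K$ of degree less than $b$ with $\F^{b\kappa}$. Evaluation at $u\in\mathbb K$ is then a binary matrix $U_u$, with $U_uh=h(u)$. Let $\mathcal L$ be one of two sets of binary $r\times\kappa$ matrices: all row vectors ($r=1$), or the identity alone ($r=\kappa$). In both cases, a uniform $\Lambda\in\mathcal L$ maps any fixed nonzero vector to a nonzero vector with probability at least $1/2$.

We use Example~\ref{ex:two-stage} with the following coordinates, enumerating the values of $Y_1$ in any order:
\begin{align*}
V_1&=(u,a)\in\mathbb K^2, & Y_1&=(s,\Lambda)\in[m]\times\mathcal L,\\
V_2&=(G,x,v)\in\F^{r\times D}\times\F^r\times\F^D, & Y_2&=y\in\F,\\
V_3&=(L,w)\in\F^{r\times D}\times\F^{D'-1}, & D'&:=D+b\kappa+2.
\end{align*}
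We call $(u,a)$ the tag and $s$ the \emph{cell}. Define
\[
p(z)=[\,G,\ x,\ y\Lambda U_u,\ y\Lambda a\,]\in\F^{r\times D'},\qquad q(z)=(w,y)\in\F^{D'}.
\]
The alternatives $Q_A$ are indexed by $A=(A_s)_{s\in[m]}$, with $A_s\in\F^{D'\times D}$. Under $Q_A$, the triple $(V_1,Y_1,V_2)$ is uniform. The other coordinates are determined, in this order, by
\begin{equation}\label{eq:alt}
q(z)=A_sv,\qquad L=p(z)A_s .
\end{equation}
An ordered pair $(z,z')$ of observations in the same cell \emph{passes} if $Lv'=p(z)q(z')$. Under $Q_A$ every such pair passes, because both sides equal $p(z)A_sv'$.

\begin{lemma}\label{lem:sound}
Let $P\in\cP$ and $\varepsilon=\min_{h\in\mathcal H}P(a\ne h(u))$. For each cell, two independent draws from $P$ conditioned on that cell fail with probability at least $\varepsilon/8$.
\end{lemma}

The second lemma says that small batches gain nothing for a long time. Its proof shows that, given the past, the next batch is distributed as a mixture of i.i.d.\ nulls, apart from a rare event. This is so even when the past itself has long since refuted the null.

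\begin{lemma}\label{lem:simulate}
Let $M$ be the law of the data when $A$ is uniform and the observations are i.i.d.\ from $Q_A$. Let $W^*$ be the largest wealth reached within $N^*$ observations by a strategy with batch size $b'\le b$. Then for all $\lambda>0$,
\[
M(W^*\ge\lambda)\le\frac1\lambda+\delta,\qquad
\delta:=2m\,2^{-D}\Big(1+\frac{2^r-1}{m}\Big)^{N^*}+N^*(b-1)2^{-\kappa}.
\]
The same holds if, under both null and alternative, each observation is accompanied by an independent uniform variable on a finite set.
\end{lemma}

The proofs are in Appendices~\ref{app:lemmas}--\ref{app:hierarchy}. Since $M$ does not depend on the strategy, the lower bounds also cover randomized strategies.

\section{Discussion}

For the operator nulls \eqref{eq:null}, the batch size is a statistical resource, and \eqref{eq:law} gives its worst-case value. The lower bounds do not depend on the capacity of a model or on how it is trained. In Theorem~\ref{thm:hierarchy} the two marginals even have disjoint supports, so a bettor who knew the alternative could double its wealth at every step. The difficulty is that data can certify the existence of a profitable bet long before they identify one.

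The results have three limitations. The hard alternatives are algebraic, and we make no claim that typical data sets show such gaps. The lower bound in \eqref{eq:law} is proved for $d\ge Cn\log N$ and for Example~\ref{ex:two-stage}, so the sharp rates for smaller $d$, and for Example~\ref{ex:paired} in particular, remain open. Finally, the procedure of Section~\ref{sec:method} maintains a forecast on all of $\cZ$, and we do not claim that it is computationally efficient.

\appendix
\section{Deferred Proofs}

\subsection{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Regard each $z$ as an arc from $\cT_1z$ to $\cT_2z$. A null distribution with full support is a positive circulation on these arcs. Hence every arc lies on a directed cycle of length at most $|\cZ|$. The sum of $e=1+\widetilde g$ along a cycle equals the length of the cycle, so $e\ge0$ implies $e\le|\cZ|$. The feasible set is therefore compact, and the maximum is attained. Since $e\equiv1$ is feasible and $R$ has full support, the maximizer is positive.

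Put $P=R/e$. Differentiating in the direction $\widetilde f$ gives $P\widetilde f=0$ for every $f$. Thus the measure $P$ has the same image under $\cT_1$ and $\cT_2$. Its total mass is $P(e-\widetilde g)=R(\cZ)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:emulate}]
\emph{Validity.} Let $P\in\cP$. Since $F_n$ is symmetric and nonnegative,
\[
P^b\widetilde S_t=\sum_{j\ge k}\pi_j\,(P^{n-j}\otimes P_t^j)F_n
\ \le\ \big((1-\eta)P+\eta P_t\big)^nF_n\ \le\ 1 .
\]
The last step uses the convexity of $\cP$ and the validity of $S_t$. Also $Pe_t=1$ and $K\le n\le n'$, so $P(e_t^{K/n'})\le1$ by Jensen's inequality. The product of these factors over a batch is therefore valid.

\emph{Growth.} Let $\E_t$ denote expectation under $Q$ given the first $t-1$ rounds. Put $\ell_i=Q^i\log F_i$. Concavity of the logarithm gives $\ell_n\ge Q^n\log S_t$, and also
\begin{align*}
Q^b\log\widetilde S_t&\ge\log\pi+\frac1\pi\sum_{j\ge k}\pi_j\ell_{n-j},\\
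K\,\E_t\Big[Q\log\frac{R_t}{P_t}\Big]&\ge\frac1\pi\sum_{j\ge k}\pi_j\sum_{i=n-j+1}^n(\ell_i-\ell_{i-1})
=\ell_n-\frac1\pi\sum_{j\ge k}\pi_j\ell_{n-j}.
\end{align*}
Let $\Phi_t=\KL(Q\|R_t)$. Since $P_t=R_{t-1}/e_t$, we have $Q\log(R_t/P_t)=Q\log e_t+\Phi_{t-1}-\Phi_t$. Adding the two displayed inequalities yields
\[
Q^b\log\widetilde S_t+K\,Q\log e_t\ \ge\ Q^n\log S_t+\log\pi+K\,\E_t[\Phi_t-\Phi_{t-1}].
\]
The left side equals $\E_t\log(W_t/W_{t-1})$. Hence $\log(W_t/W'_t)-t\log\pi-K\Phi_t$ is a submartingale. It is integrable because it takes finitely many values at each time. Optional stopping and $\Phi_\tau\ge0$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The target.} Choose an $n$-batch strategy with $\E_Q\gamma\le2N$ for all $Q\in\cQ$. Let $W^\circ$ be its wealth, frozen at rejection. Since $N\ge n$, the integer $T=\lceil8N/n\rceil$ is at most $9N/n$. By Markov's inequality, $W^\circ_T\ge4$ with probability at least $3/4$ under every $Q\in\cQ$.

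The process $\frac13+\frac23\min\{W^\circ_t,4\}$ starts at one and takes values in $[\frac13,3]$. By Jensen's inequality, its successive ratios are valid scores. They lie in $[\frac19,9]$. Let the target use these scores, restarting after each \emph{epoch} of $T$ batches. Under $Q\in\cQ$, its log-gains over the epochs are i.i.d.\ with mean at least $\frac34\log3-\frac14\log3>\frac12$.

\emph{The padding rate.} Put $\vartheta=2k+8\log(8T)$ and $\eta=\min\{1,\vartheta/n\}$, and let $R_0$ be uniform. If $\eta=1$, then $\pi=1$. Otherwise the binomial law has mean $\vartheta\ge2k$, and the Chernoff bound gives $1-\pi\le\exp(-\vartheta/8)\le1/(8T)$. In both cases
\[
T\log(1/\pi)\le\tfrac14,\qquad K\le\min\{n,2\vartheta\}\le C\rho .
\]

\emph{The stopping time.} Let $\tau$ be the first round that ends with wealth at least $1/\alpha$, truncated at an arbitrary deterministic time. Let $\sigma=\lceil\tau/T\rceil$, which is a stopping time for the epochs. One round multiplies the wealth by at most $9|\cZ|^K$, so
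\[
\log W_\tau\le\log(9/\alpha)+Kd .
\]
Also $\log W'_\tau\ge\log W'_{\sigma T}-\log9$, and Wald's identity gives $\E_Q\log W'_{\sigma T}\ge\frac12\E_Q\sigma$. We insert these bounds into Proposition~\ref{prop:emulate}, together with $\KL(Q\|R_0)\le d$ and $\tau\le\sigma T$. This gives
\[
\tfrac14\E_Q\sigma\le\log(81/\alpha)+2Kd .
\]
An epoch uses at most $3nT\le27N$ observations. Removing the truncation by monotone convergence, we get $\E_Q\gamma\le108N\big(\log(81/\alpha)+2Kd\big)\le CNd\rho$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:sound} and~\ref{lem:simulate}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
All draws are conditioned on the given cell. Draw $z$. Independently draw $(V_1',Y_1',V_2')$ and complete it twice, to $z'_0$ with $y'=0$ and to $z'_1$ with $y'=1$. In each completion, $V_3'$ is drawn from its conditional law. Under the null, $y'$ is a fair coin given $(V_1',Y_1',V_2')$. The failure probability is therefore the average of those of $(z,z'_0)$ and $(z,z'_1)$.

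The two completions share $v'$. So if both pairs pass, then $p(z)\xi=0$, where $\xi=q(z'_0)+q(z'_1)$. The failure probability is thus at least $\frac12\Pr(p(z)\xi\ne0)$.

The vector $\xi$ is independent of $z$, and its last coordinate is one. Condition on it, and write $\xi=(f,f_0,h,1)$ with $f\in\F^D$, $f_0\in\F$ and $h\in\mathcal H$. Then
\begin{equation}\label{eq:pxi}
p(z)\xi=Gf+xf_0+y\Lambda\big(h(u)+a\big).
\end{equation}
Under the null, $(s,\Lambda)$ is uniform and independent of the tag. Hence $\Lambda(h(u)+a)\ne0$ with probability at least $\varepsilon/2$. On this event, given $(V_1,Y_1,V_2)$, at least one of the two equally likely values of $y$ makes \eqref{eq:pxi} nonzero. So $\Pr(p(z)\xi\ne0)\ge\varepsilon/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
\emph{Regular sequences.} Call a sequence of complete batches \emph{regular} if:
\begin{itemize}
\item[(a)] in each cell, the rows of all the matrices $G_i$ are linearly independent;
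\item[(b)] in each cell, the vectors $v_i$ are linearly independent;
\item[(c)] in each batch, the points $u_i$ are distinct.
\end{itemize}
Under $M$, the variables $(u_i,s_i,G_i,v_i)$ are i.i.d.\ uniform. A family of $j$ independent uniform vectors in $\F^D$ is linearly dependent with probability at most $2^{j-D}$. The number $I$ of the first $N^*$ observations that fall in a given cell is binomial, with $\E2^{rI}=(1+(2^r-1)/m)^{N^*}$. By a union bound, the complete batches among these observations are regular with probability at least $1-\delta$.

\emph{A family of nulls.} For $h\in\mathcal H$ and $f=(f_s)_{s\in[m]}$ with $f_s\in\F^D$, put $\xi_s=(f_s,1,h,1)$. Define $P_{A,h,f}$ as follows. Draw $u,s,\Lambda,G,v$ and a bit $\beta$ independently and uniformly. Then set, in this order,
\[
a=h(u),\qquad x=Gf_s,\qquad q(z)=A_sv+\beta\xi_s,\qquad L=p(z)A_s .
\]
Here $Y_1$ is uniform given $V_1$. Since $\xi_s$ ends in one, the bit $\beta$ makes $y$ uniform given $(V_1,Y_1,V_2)$. Thus $P_{A,h,f}\in\cP$. By \eqref{eq:pxi}, every $z$ in its support satisfies $p(z)\xi_s=0$.

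Let $\Gamma$ be the number of possible values of $(V_1,Y_1,V_2)$. Then
\begin{align}
Q_A(z)&=\Gamma^{-1}\,\ind\{q(z)=A_sv,\ L=p(z)A_s\},\notag\\
P_{A,h,f}(z)&=\Gamma^{-1}\chi_{h,f}(z)\cdot\frac12\sum_{\beta\in\F}\ind\{q(z)=A_sv+\beta\xi_s,\ L=p(z)A_s\},\label{eq:pmf}
\end{align}
where $\chi_{h,f}(z)=2^{\kappa+r}\,\ind\{a=h(u),\ x=Gf_s\}$.

\emph{A null mixture for the next batch.} Fix a regular history of positive $M$-probability, and call its observations \emph{old}. The posterior of $A$ is uniform on the set $\mathcal A$ of parameters satisfying \eqref{eq:alt} at all old observations. Draw $A$ from this posterior, and draw $(h,f)$ independently of $A$ as follows. The polynomial $h$ is uniform. Given $h$, the vectors $f_s$ are independent, and $f_s$ is uniform among the solutions of
\[
p(z_i)\xi_s=0\quad\text{for all old }z_i\text{ in cell }s.
\]
By \eqref{eq:pxi}, these equations prescribe the values $G_if_s$, so they are solvable by (a). Let $\nu=\E\,P_{A,h,f}^{b'}$.

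Consider a batch $B$ of \emph{new} observations that keeps the sequence regular. We claim that
\begin{equation}\label{eq:match}
\nu(B)=M(B\mid\text{history}).
\end{equation}
Fix a possible value of $(h,f)$ with $\chi_{h,f}(z_i)\ne0$ for all new $z_i$. Then $p(z_i)\xi_{s_i}=0$ for all observations, old and new. Fix also a bit $\beta_i$ for each new observation. By (b), for each cell $s$ there is $\zeta_s\in\F^D$ such that $\zeta_s^\top v_i=0$ for its old observations and $\zeta_s^\top v_i=\beta_i$ for its new ones. Consider the translation
\[
A_s\ \longmapsto\ A_s+\xi_s\zeta_s^\top\qquad(s\in[m]).
\]
It leaves every $p(z_i)A_{s_i}$ unchanged. It leaves $A_{s_i}v_i$ unchanged for old observations, and adds $\beta_i\xi_{s_i}$ to it for new ones. In particular it permutes $\mathcal A$. Consequently the probability
\[
\Pr_A\big(q(z_i)=A_{s_i}v_i+\beta_i\xi_{s_i}\text{ and }L_i=p(z_i)A_{s_i}\text{ for all new }i\big)
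\]
does not depend on $(\beta_i)$. Taking all $\beta_i=0$ shows that it equals $\Gamma^{b'}M(B\mid\text{history})$. By \eqref{eq:pmf},
\[
\nu(B)=M(B\mid\text{history})\cdot\E\prod_{i\text{ new}}\chi_{h,f}(z_i).
\]
The last expectation equals one, for two reasons. By (c) and $b'\le b$, the new values $h(u_i)$ are independent and uniform. Given $h$, the new values $G_if_{s_i}$ are independent and uniform by (a). This proves \eqref{eq:match}.

\emph{Conclusion.} Let $\overline\nu$ be the law that draws each batch from the mixture $\nu$ of the current history. If the history is irregular or has $M$-probability zero, it draws the batch i.i.d.\ from a fixed null. Every valid score has conditional mean at most one under $\overline\nu$, so Ville's inequality gives $\overline\nu(W^*\ge\lambda)\le1/\lambda$. By \eqref{eq:match} and induction, $M$ and $\overline\nu$ give equal mass to every regular sequence of positive $M$-probability. The bound follows.

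An accompanying uniform variable multiplies all the mass functions by the same constant, so the argument is unchanged.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:regret-lower}}\label{app:lower}

\paragraph{A score on $n$ observations.}
Recall that $k=n-b$. Define $\phi(z_{1:n})\in\{0,1\}$ to be one exactly when both of the following hold:
\begin{itemize}
\item[(i)] every $h\in\mathcal H$ satisfies $h(u_i)\ne a_i$ for at least $k/2$ indices $i$;
\item[(ii)] every pair $(z_i,z_j)$ with $i<j$ and $s_i=s_j$ passes.
\end{itemize}
Assume that $2^\kappa\ge n$. Under $Q_A$, condition (ii) always holds and the tags are uniform. Put $j=\lceil k/2\rceil-1$, so that $k-j\ge j+1$. If (i) fails, then some $h$ fits some $n-j$ of the tags. A union bound gives
\begin{equation}\label{eq:power}
Q_A^n(\phi=0)\le\binom nj2^{\kappa b}2^{-\kappa(n-j)}\le n^j2^{-\kappa(j+1)}\le2^{-\kappa}.
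\end{equation}

We will also use the following fact. Suppose a $\{0,1\}$-valued test $\phi$ has $P^n(\phi=0)\ge\Delta$ on $\cP$ and $Q^n(\phi=0)\le\Delta/20$ on $\cQ$, where $0<\Delta\le1$. Then $S=(1+\Delta+\phi)/2$ is valid and at most $2$. Since $\log(1+\Delta/2)\ge0.4\Delta$, we have
\begin{equation}\label{eq:drift}
Q^n\log S\ge0.95\cdot0.4\Delta-\frac{\Delta}{20}\log2\ge\frac\Delta4 .
\end{equation}
Use $S$ on every batch. The wealth is at most $2/\alpha$ up to and including rejection, so Wald's identity yields
\begin{equation}\label{eq:wald}
N_n(\cQ)\le\frac{4n\log(2/\alpha)}{\Delta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $\mathcal L$ consist of all row vectors, so that $r=1$. Let $\cQ=\{Q_A\}$, with
\[
\Delta=\frac{4n\log(2/\alpha)}N,\qquad
m=\Big\lfloor\frac{\rho(n-1)}{512\Delta}\Big\rfloor,\qquad
D=\lfloor d/8\rfloor,\qquad
\kappa=\lceil\log_2(20N^3d)\rceil .
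\]
Since $N\ge Cn$, we may assume that $\Delta\le\min\{1/1024,\sqrt{n/N}\}$. Then $n\le m\le N^2$ and $m\ge cN\rho$. Moreover
\[
\log_2|\cZ|=4D+3+(b+3)\kappa+\log_2m\le d/2+O\big(n\log(Nd)\big)\le d,
\]
where the last step uses $d\ge Cn\log N$.

\emph{Batches of size $n$.} We have $2^{-\kappa}\le\Delta/20$. By \eqref{eq:power} and \eqref{eq:wald}, the bound $N_n(\cQ)\le N$ follows once we show that $P^n(\phi=0)\ge\Delta$ for each $P\in\cP$. Let $\varepsilon$ be as in Lemma~\ref{lem:sound}, and let $h$ attain the minimum there.

First suppose that $\varepsilon\le\rho/(8n)$. If $k\ge\log(N/n)$, then $n\varepsilon\le k/4$. By Markov's inequality, $h$ then violates (i) with probability at least $1/2$. If $k<\log(N/n)$, then $n\varepsilon\le\frac14\log(N/n)$ and $\varepsilon\le1/8$. In this case $h$ fits all the tags with probability
\[
(1-\varepsilon)^n\ge\exp(-2n\varepsilon)\ge\sqrt{n/N}\ge\Delta .
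\]

Now suppose that $\varepsilon>\rho/(8n)$, and put $\theta=\rho/(64n)$. The cells $s_1,\ldots,s_n$ are i.i.d.\ uniform. Let $\Sigma$ count the cells containing exactly two observations. Given $s_1,\ldots,s_n$, these $\Sigma$ pairs fail independently, each with probability at least $\theta$ by Lemma~\ref{lem:sound}. Since $m\ge n$,
\[
\E\Sigma=\binom n2\frac1m\Big(1-\frac1m\Big)^{n-2}\ge\binom n2\frac1{3m},
\qquad
\E[\Sigma(\Sigma-1)]\le\binom n2^2\frac1{m^2}.
\]
Put $\mu=\theta\binom n2/m=\rho(n-1)/(128m)$, which lies in $[4\Delta,8\Delta]$. Then
\[
P^n(\phi=0)\ge\E\big[1-(1-\theta)^\Sigma\big]
\ge\theta\,\E\Sigma-\frac{\theta^2}2\E[\Sigma(\Sigma-1)]
\ge\frac\mu3-\frac{\mu^2}2\ge\frac\mu4\ge\Delta .
\]

\emph{Batches of size at most $b$.} Apply Lemma~\ref{lem:simulate} with $N^*=\lfloor mD/4\rfloor\le N^2d$. We have $(1+1/m)^{N^*}\le\exp(D/4)\le2^{D/2}$, so
\[
\delta\le2m\,2^{-D/2}+N^*(b-1)2^{-\kappa}\le2N^22^{-D/2}+\tfrac1{20}\le\tfrac14 .
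\]
Thus every strategy with batch size at most $b$ has $M(\gamma\le N^*)\le\alpha+\delta\le1/2$. Some $A$ therefore satisfies $\E_{Q_A}\gamma\ge N^*/2\ge cNd\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret-lower}]
Use the preceding construction with $b=1$ and with $N$ a sufficiently large constant multiple of $n$. Then $\rho\ge n-1$. Take the horizon $n\lfloor N^*/n\rfloor$. By \eqref{eq:drift}, the fixed score $S$ earns expected log-wealth at least $\lfloor N^*/n\rfloor\Delta/4\ge cnd$ under every $Q_A$.

The uniform distribution on $\cZ$ is a null, so every valid one-observation score is at most $|\cZ|$. The log-wealth of a $1$-batch strategy at the horizon is therefore at most $N^*d$. Integrating the tail bound of Lemma~\ref{lem:simulate} shows that its mean under $M$ is at most $1+\delta N^*d$. Since $b=1$, we have $\delta\le2N^22^{-D/2}$, so this mean is at most $2$ when $d\ge Cn\log n$. Its mean under some $Q_A$ is then also at most $2$.
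\end{proof}

\subsection{Proof of Theorem~\ref{thm:hierarchy}}\label{app:hierarchy}

\paragraph{The finite instances.}
Let $n=b+1$. For each $\kappa$ with $2^\kappa\ge\max\{n,1000\}$, use the construction with $m=1$, $D=\kappa^2$ and $\mathcal L=\{I_\kappa\}$. Call its sample space $\cZ_\kappa$, and let $\phi_\kappa$ be the test from Appendix~\ref{app:lower}. Here $Y_1$ is constant, so the null says only that $y$ is uniform given $V:=(V_1,V_2)$.

Under any such null, $\phi_\kappa=0$ with probability at least $1/50$. Indeed, if $n\varepsilon\le1/2$, then one polynomial fits all the tags with probability at least $1/2$. Otherwise, apply Lemma~\ref{lem:sound} to $\lfloor n/2\rfloor\ge n/3$ disjoint pairs. One of them fails with probability at least $1-\exp(-1/48)\ge1/50$.

\paragraph{Encoding as pairs.}
Given $z=(V,y,V_3)\in\cZ_\kappa$ and an element $\omega$ of the binary vector space containing $V_3$, form
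\begin{equation}\label{eq:encode}
X=(\kappa,V,y,\omega),\qquad X'=(\kappa,V,1+y,\omega+V_3).
\end{equation}
The set of all such quadruples, over all $\kappa$, is countably infinite. We identify it with $\mathbb N$. Call a pair \emph{well formed} if it has the form \eqref{eq:encode}. A well-formed pair determines $(\kappa,z,\omega)$.

Let $\cQ$ consist of the laws of $(X,X')$ when $z\sim Q_A$ and $\omega$ is independent and uniform, over all $\kappa$ and $A$. Under each of them $y$ is a function of $V$, so the two marginals have disjoint supports.

\paragraph{Batches of size $b+1$.}
Define $\psi$ on $n$ pairs as follows. It is one if all the pairs are well formed with the same $\kappa$, and $\phi_\kappa$ equals one on the decoded observations. It is zero otherwise. By \eqref{eq:power}, $Q^n(\psi=0)\le1/1000$ on $\cQ$.

Let $P$ be any law on pairs with equal marginals. Let $\mu$ be the subprobability law of $(\kappa,z)$ on the event that the pair is well formed. Let $\iota(\kappa,V,y)$ be the probability that the pair is not well formed and that $X$ begins with $(\kappa,V,y)$. The total masses of $\mu$ and $\iota$ add to one. Since $X$ and $X'$ are equally likely to begin with $(\kappa,V,y)$,
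\[
\mu(\kappa,V,1+y)\le\mu(\kappa,V,y)+\iota(\kappa,V,y).
\]
For each $(\kappa,V)$, add mass to $\mu$ at the lighter value of $y$ until the two values balance. By the last display, the total added is at most the mass of $\iota$. Distribute any remaining mass in a balanced way. This gives a probability measure $\sum_\kappa p_\kappa P_\kappa\ge\mu$, where $\sum_\kappa p_\kappa=1$ and each $P_\kappa$ is a null on $\cZ_\kappa$. Therefore
\[
P^n\psi\le\sum_\kappa p_\kappa^n\,P_\kappa^n\phi_\kappa\le1-\tfrac1{50}.
\]
Now \eqref{eq:wald} with $\Delta=1/50$ gives $N_{b+1}(\cQ)\le200(b+1)\log(2/\alpha)$.

\paragraph{Batches of size at most $b$.}
If $z$ follows a null on $\cZ_\kappa$ and $\omega$ is independent and uniform, then the pair \eqref{eq:encode} has equal marginals. A strategy for the paired problem thus induces a strategy on the observations $(z,\omega)$, to which Lemma~\ref{lem:simulate} applies. For every $N^*$ and every admissible $\kappa$, we obtain
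\[
\inf_{Q\in\cQ}Q(\gamma\le N^*)\le\alpha+2^{1+\kappa N^*-\kappa^2}+N^*(b-1)2^{-\kappa}.
\]
Letting $\kappa\to\infty$ shows that the infimum is at most $\alpha$. Hence $\sup_{Q\in\cQ}\E_Q\gamma\ge(1-\alpha)N^*$ for every $N^*$, and so $N_{b'}(\cQ)=\infty$ for all $b'\le b$. \qed

\end{document}
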